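\documentclass[12pt,oneside,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{array}
\usepackage{enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{khm}{The KHM test}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Constructing Correlated Perfect Equilibria by Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kline, Huang and Man give a dual test for whether a given correlated equilibrium is correlated perfect. We strengthen the test to a construction. In every finite game, one linear program over dual vectors yields a product set of strategies that supports a correlated equilibrium, and on which every correlated equilibrium is correlated perfect. This proves existence without a fixed-point theorem and, for integer payoffs, gives an exact polynomial-time algorithm. The algorithm extends to succinct games of polynomial type with the polynomial expectation property, where testing a given equilibrium can be NP-hard. For games in normal form, we also characterize the correlated perfect equilibria whose perturbations respect iterated weak dominance, and construct one. The set of all correlated perfect equilibria is less well behaved: already with two players, it can be disconnected, and maximizing welfare over it is NP-hard.\\

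\noindent \textbf{Keywords:} Correlated Equilibrium, Perfection, Dual Vectors, Linear Programming, Succinct Games

\noindent \textbf{JEL classification codes:} C61, C72
\end{abstract}

\maketitle

\section{Introduction}

In a correlated equilibrium \citep{Aumann1974}, a mediator sends private recommendations that every player is willing to follow. The concept tolerates weakly dominated strategies, because it ignores profiles that are never recommended. \citet{KHM}, henceforth KHM, call a correlated equilibrium a \emph{correlated perfect equilibrium} (CPE) if its recommendations stay optimal along a completely mixed perturbation of the mediator's distribution. Their main theorem is a test: a correlated equilibrium is a CPE exactly when no dual vector that deviates only from the recommended strategies has a positive gain at any profile.

To apply the test, one must already have the equilibrium, or at least its support. KHM obtain existence from the perfect equilibria of \citet{Selten1975}. That route uses a fixed-point theorem and requires a Nash equilibrium, which is PPAD-hard to find even with two players \citep{CDT2009}. Their iterative procedure avoids fixed points, but it searches among exponentially many product sets. Ordinary correlated equilibria, in contrast, can be found by linear programming. Does this advantage survive the refinement, given that the set of CPEs is not convex?

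We show that it does. KHM's test can be read as giving deviations an unlimited \emph{budget} on a chosen support and a zero budget elsewhere. We let the dual vector set its own budget: the rate of deviation from $a$ to $b$ may not greatly exceed the rate at which the same vector can carry the player back from $b$ to $a$. This constraint is convex and refers to no support.

Our main result (Theorem~\ref{thm:main}) maximizes the total gain of a dual vector under this budget. In any finite game the maximum is attained. The strategies whose budgets are not exhausted pass KHM's test, and they also support a correlated equilibrium. Existence of CPE is therefore a consequence of linear duality, and a CPE of a normal-form game with integer payoffs can be computed exactly in polynomial time.

We extend this in two directions. Theorem~\ref{thm:succinct} treats succinct games with integer payoffs that have polynomial type and the polynomial expectation property, such as polymatrix, graphical and congestion games. It computes an exact CPE and a supporting perturbation in time polynomial in the succinct description. Theorem~\ref{thm:ranked} takes up a refinement suggested by KHM, in which dominated strategies are infinitely less likely than undominated ones. We impose this at every round of iterated weak dominance and give a dual characterization. For normal-form games with integer payoffs, we construct such an equilibrium in polynomial time.

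Three examples mark the limits of these results. The set of CPEs can be disconnected, so it need not be a continuous image of the perfect equilibria of any finite two-player zero-sum game. In this sense the answer to a question of KHM is negative. Maximizing welfare over CPEs is NP-hard with two players. And in some classes of succinct games covered by Theorem~\ref{thm:succinct}, testing a given equilibrium is NP-hard.

After a review of related work, Section~\ref{sec:prelim} fixes notation and recalls KHM's test. Section~\ref{sec:main} contains the main theorem, Section~\ref{sec:ext} the two extensions, and Section~\ref{sec:examples} the examples. Proofs are collected in the appendices.

\subsection*{Related Literature}

The closest work is that of KHM, from which we take the solution concept and the notion of a restricted dual vector. Other refinements of correlated equilibrium let the players tremble \citep{Myerson1986,DM1996,LQS2022}, and \citet{MG2021} study the computation of one such refinement in extensive-form games. Once player trembles are fixed, obedience is a system of linear inequalities. In a CPE, the inequalities that the perturbation must satisfy depend on the unknown support, and this is the difficulty we have to overcome.

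Dual vectors, and the use of their stationary distributions, come from the existence proofs of \citet{HS1989} and \citet{NM1990}. \citet{Myerson1997} uses a dual vector to delete transient strategies and merge recurrent ones, and singles out dual vectors of maximal support. The procedure behind Theorem~\ref{thm:ranked} borrows both the deletion and the maximal support. Dual reduction alone does not deliver a CPE, since even a full dual reduction may retain a weakly dominated strategy \citep[Section~4.2]{Viossat2010}.

For succinct games, \citet{PR2008} turned the Hart--Schmeidler proof into an ellipsoid algorithm. \citet{JLB2015} obtained exact correlated equilibria of small support by rounding product distributions to pure profiles. Theorem~\ref{thm:succinct} uses their rounding, keeps their assumptions and support bound, and adds perfection. Our algorithm also runs the ellipsoid method on a set that it cannot separate over, using a subroutine that returns either a cut or a useful object. This device is used in the semi-separation oracles of \citet{DFFPS2025}. To our knowledge, the budget constraint is new, and no polynomial-time algorithm for CPE has appeared in the literature.

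\section{Preliminaries}\label{sec:prelim}

Fix a finite game with players $1,\dots,n$, disjoint strategy sets $S_i$, profiles $S=\prod_i S_i$, and payoffs $u_i\colon S\to\R$. Let $A=\bigcup_i S_i$ and $m=|A|$. A distribution over $S$ is \emph{supported on} $T\subseteq A$ if it is concentrated on $\prod_i (T\cap S_i)$. We write $A^\rho$ for the set of strategies that have positive marginal probability under $\rho\in\Delta S$.

A \emph{switch} is an ordered pair $e=(a,b)$ of distinct strategies of the same player; it starts at $a$ and ends at $b$. Let $E$ be the set of switches and $d=|E|$. We assume $d\ge1$. If $e=(a,b)$ belongs to player $i$, its gain at $s$ is
\[
g_e(s)=\begin{cases}u_i(b,s_{-i})-u_i(s)&\text{if } s_i=a,\\ 0&\text{otherwise.}\end{cases}
\]
For a weight vector $w\in\R^S_+$, put $g_e(w)=\sum_s w(s)g_e(s)$. We say that $w$ \emph{obeys} $T\subseteq A$ if $g_e(w)\le0$ for every switch $e$ that starts in $T$. A \emph{correlated equilibrium} is a distribution that obeys $A$. The vector $\one$ gives weight one to every profile.

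\begin{definition}[Correlated perfect equilibrium; KHM]
A distribution $\rho$ is a \emph{CPE} if it is the limit of a sequence $(\rho^k)$ of completely mixed distributions, each of which obeys $A^\rho$. Such a sequence is called \emph{supporting}.
\end{definition}

Every CPE is a correlated equilibrium. Conversely, a correlated equilibrium $\rho$ is a CPE as soon as one completely mixed $\mu$ obeys $A^\rho$, because $\rho^k=(1-1/k)\rho+\mu/k$ is then a supporting sequence.

\subsection*{Dual Vectors}

A \emph{plan} is a vector $\alpha\in\R^E_+$ of \emph{rates}. Its \emph{gain} and \emph{total gain} are
\[
G_\alpha=\sum_{e\in E}\alpha_e g_e,\qquad h(\alpha)=G_\alpha(\one)=\sum_{s\in S}G_\alpha(s).
\]
A plan is a \emph{dual vector} if $G_\alpha(s)\ge0$ for all $s\in S$. It is \emph{$T$-restricted} if every switch with a positive rate starts in $T$. KHM use transition probabilities in place of rates. The two conventions agree up to a positive factor: scale the rates down and assign the remaining probability to obedience.

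\begin{lemma}\label{lem:alt}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $w\in\R^S_+$, $T\subseteq A$ and $Z\subseteq S$. There is a vector $\nu\ge0$, vanishing outside $Z$, such that $w+\nu$ obeys $T$ if and only if no $T$-restricted plan $\beta$ has $G_\beta\ge0$ on $Z$ and $G_\beta(w)>0$.
\item Let $Y\subseteq S$ be nonempty. Some correlated equilibrium is concentrated on $Y$ if and only if no plan $\gamma$ has $G_\gamma\ge1$ on $Y$.
\end{enumerate}
\end{lemma}

A completely mixed distribution can be rescaled to the form $\one+\nu$ with $\nu\ge 0$. So part (a), with $w=\one$ and $Z=S$, gives Theorem~1 of KHM.

\begin{khm}
A correlated equilibrium $\rho$ is a CPE exactly when every $A^\rho$-restricted dual vector has zero total gain.
\end{khm}

The rates of a plan define a Markov chain on each $S_i$. For a product distribution $\sigma$, write $\sigma(a)$ for the marginal probability of $a\in A$. We call $\sigma$ \emph{stationary} for $\alpha$ if
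\begin{equation}\label{eq:balance}
\sigma(a)\sum_{b}\alpha_{ab}=\sum_b\sigma(b)\alpha_{ba}\qquad\text{for all }a\in A.
\end{equation}
The \emph{flow} along $(a,b)$ is $\sigma(a)\alpha_{ab}$. Summing \eqref{eq:balance} over a set $C\subseteq S_i$ shows that the flow into $C$ equals the flow out of $C$.

\begin{lemma}[\citealp{HS1989,NM1990}]\label{lem:stat}
Every plan $\alpha$ has a stationary product distribution, and $G_\alpha(\sigma)=0$ for every such distribution $\sigma$.
\end{lemma}

\section{A Constructive Dual Representation}\label{sec:main}

A set of strategies must meet two opposing demands to produce a CPE. It must be small enough to pass the KHM test and large enough to support a correlated equilibrium. In this section we obtain both properties from one dual vector.

\begin{definition}[Budget]
A \emph{budget} is a family $B=(B_e)_{e\in E}$ of nondecreasing functions $B_e\colon\R^E_+\to[0,\infty]$. Its \emph{program} is
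\[
P(B):\qquad \text{maximize } h(\alpha)\ \text{ over dual vectors $\alpha$ with }\alpha_e\le B_e(\alpha)\text{ for all }e\in E.
\]
A strategy $a$ is \emph{slack} at $\alpha$ if $\alpha_e<B_e(\alpha)$ for every switch $e$ that starts at $a$.
\end{definition}

The KHM test concerns the budget that is infinite for switches starting in $A^\rho$ and zero for all others. The budget we use does not depend on $\rho$. For $C\subseteq S_i$, let
\[
\alpha^+(C)=\sum_{c\in C}\ \sum_{c'\in S_i\setminus C}\alpha_{cc'}
\]
be the total rate out of $C$.

\begin{definition}[Return budget]
The \emph{return capacity} of a switch $e=(a,b)$ of player $i$ is
\[
F_e(\alpha)=\min\{\alpha^+(C): C\subseteq S_i,\ b\in C,\ a\notin C\}.
\]
For $K\ge1$, the \emph{return budget} is $B^K_e(\alpha)=K\,(1+F_e(\alpha))$. We write $T_K(\alpha)$ for the set of strategies that are slack at $\alpha$ under $B^K$.
\end{definition}

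By the max-flow min-cut theorem, $F_e(\alpha)$ is the largest amount that can be routed from $b$ back to $a$ when the rates serve as capacities. Since $F_e$ is a minimum of linear functions, $P(B^K)$ is a linear program.

We need $K$ to be large. Let $U\ge1$ bound the absolute values of all payoffs. Let $L\ge1$ be such that, for each $Y\subseteq S$, if some plan has $G_\gamma\ge1$ on $Y$, then some such plan has all its rates at most $L$. There are finitely many sets $Y$, so $L$ exists. With integer payoffs we take $U$ to be an integer and
\begin{equation}\label{eq:L}
L=d!\,(2U|S|)^d,
\end{equation}
which is large enough by Cramer's rule applied to a vertex of $\{\gamma\ge0:G_\gamma\ge1\text{ on }Y\}$. Put
\[
\kappa=8md^2UL.
\]

\begin{theorem}\label{thm:main}
Consider any finite game.
\begin{enumerate}[label=(\roman*)]
\item A correlated equilibrium is a CPE if and only if, for some budget $B$, it is supported on the slack strategies of an optimal solution of $P(B)$.
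\item Let $K\ge\kappa$. The linear program $P(B^K)$ has an optimal solution. For every optimal solution $\alpha$, the correlated equilibria supported on $T_K(\alpha)$ form a nonempty polytope, and all of them are CPEs.
\item If the game is given in normal form with integer payoffs, then such an $\alpha$ for $K=\kappa$, and an exact CPE, can be computed in polynomial time.
\end{enumerate}
\end{theorem}

Part (i) extends the KHM test from budgets with values in $\{0,\infty\}$ to all budgets, and follows quickly from that test. If a dual vector restricted to the slack strategies had a positive total gain, a small multiple of it could be added to $\alpha$.

The substance is in part (ii), where the return budget does two jobs. First, it keeps the program bounded. Every fast switch can be undone at a comparable rate, so the chain, with a unit rate added to every switch, has a stationary distribution that is bounded away from zero. By Lemma~\ref{lem:stat}, this limits the gain at every profile. Second, a switch that exhausts its budget is at least $K$ times faster than the way back, so its starting point has stationary probability $O(1/K)$. This remains true when any plan with rates at most one is added to $\alpha$. The existence argument of Hart and Schmeidler can then be carried out on the slack strategies alone.

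The theorem also relates CPE to dual reduction. The pure strategies of Myerson's reduced game are stationary for $\alpha$. By Lemma~\ref{lem:drain} in Appendix~\ref{app:proofs}, every correlated strategy of that game therefore puts probability at most $md/K$ on profiles that use a strategy outside $T_K(\alpha)$.

\subsection*{An Illustrative Example}

\begin{figure}[htbp]
\centering
\renewcommand{\arraystretch}{1.15}
\[
\begin{array}{c|c|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{x_2}&\multicolumn{1}{c}{y_2}&\multicolumn{1}{c}{z_2}&\multicolumn{1}{c}{w_2}\\ \cline{2-5}
x_1&0,0&-1,1&1,-1&1,1\\ \cline{2-5}
y_1&1,-1&0,0&-1,1&1,-2\\ \cline{2-5}
z_1&-1,1&1,-1&0,0&0,0\\ \cline{2-5}
\end{array}
\]
\caption{Rock--Paper--Scissors with an extra column.}
\label{fig:rps}
\end{figure}

In the game of Figure~\ref{fig:rps}, let $\rho^\circ$ be the uniform distribution on the first three columns. It is the only correlated equilibrium that avoids $w_2$. Let $\bar\beta$ put rate one on each of the seven switches
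\[
x_1\to y_1\to z_1\to x_1,\qquad x_2\to z_2\to y_2\to x_2,\qquad w_2\to y_2.
\]
Its gain is $1$ at $(y_1,w_2)$ and $0$ elsewhere. Hence no CPE uses all seven strategies.

Appendix~\ref{app:examples} shows that every dual vector $\alpha$ has three properties. It has no positive rate into $w_2$. Within $\{x_i,y_i,z_i\}$ it is a circulation, meaning that the total rates into and out of each strategy are equal. Finally,
\begin{equation}\label{eq:rps}
h(\alpha)=\alpha_{w_2y_2}\le\alpha_{y_1z_1}.
\end{equation}

Suppose first that we use the constant budget $B_e=1$. Then $\bar\beta$ is optimal, and by \eqref{eq:rps} neither $w_2$ nor $y_1$ is slack at any optimum. The slack strategies support no correlated equilibrium, so this budget fails.

Now use the return budget. In a circulation, the total rates into and out of any set are equal, so $\alpha_e\le F_e(\alpha)$ for the switches within $\{x_i,y_i,z_i\}$. These six strategies are therefore slack. At an optimum $w_2$ is not slack, since otherwise a multiple of $\bar\beta$ could be added. The program thus selects $\rho^\circ$.

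\section{Two Extensions}\label{sec:ext}

\subsection*{Succinct Games}

With many players, games are usually described by something much shorter than the payoff table. We adopt the assumptions of \citet{JLB2015}. Payoffs are integers, with a known bound $U$ of polynomial encoding length. The representation has \emph{polynomial type}: $m$ is bounded by a polynomial in its size. It also has the \emph{polynomial expectation property}: expected payoffs under a rational product distribution can be computed exactly in polynomial time.

\begin{theorem}\label{thm:succinct}
For games with integer payoffs, in a representation of polynomial type with the polynomial expectation property, a deterministic polynomial-time algorithm computes
\begin{enumerate}[label=(\roman*)]
\item an exact rational CPE $\rho$ with at most $d+1$ profiles in its support, and
\item a rational vector $\nu\ge0$ with at most $d$ nonzero entries such that $\one+\nu$ obeys $A^\rho$.
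\end{enumerate}
\end{theorem}

After normalization, $\one+\nu$ gives a supporting sequence for $\rho$. The perturbation is uniform noise, corrected on at most $d$ profiles.

The algorithm does not solve $P(B^K)$, which now has exponentially many constraints $G_\alpha(s)\ge0$. It treats a plan as if it were a dual vector and tries to carry out the proof of Theorem~\ref{thm:main}(ii). Each failure reveals a violated constraint. A logarithmic objective with polynomially many levels, searched from the top down, ensures that the first success is a CPE.

\subsection*{Ranked Perturbations}

KHM suggest, in the spirit of \citet{BS2002}, that dominated strategies could be made infinitely less likely than undominated ones. We apply this at every round of elimination, as lexicographic beliefs do in \citet{BFK2008}. Let $S^0=S$. Obtain $S^{j+1}$ from $S^j$ by deleting, for all players, each strategy that is weakly dominated by a mixed strategy in the game restricted to $S^j$. Let $r$ be the first index with $S^{r+1}=S^r$, and write $A^j=\bigcup_iS_i^j$.

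\begin{definition}[Ranked CPE]
A CPE is \emph{ranked} if it has a supporting sequence such that $\rho^k(s)/\rho^k(s')\to0$ whenever $s\notin S^j$ and $s'\in S^j$ for some $j$.
\end{definition}

For $T\subseteq A^r$, let $\mathcal D(T,j)$ be the cone of plans that have nonnegative gain on $S^j$ and use only switches from $T$ to $A^r$. A plan in this cone is \emph{full} if its support contains that of every other plan in the cone. A strategy $a$ is \emph{transient} for a plan if, along switches with positive rates, $a$ leads to a strategy that does not lead back to $a$.

Consider the following procedure. Begin with $T=A^r$ and $j=r$, and pick a full plan in $\mathcal D(T,j)$. If it has transient strategies, delete them from $T$. Otherwise, decrease $j$ by one. Repeat until $j=-1$, and call the final set $T^*$. All full plans in a cone have the same support, so $T^*$ depends only on the game.

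\begin{theorem}\label{thm:ranked}
Consider any finite game.
\begin{enumerate}[label=(\roman*)]
\item A correlated equilibrium $\rho$ is a ranked CPE if and only if $A^\rho\subseteq A^r$ and, for each $j=0,\dots,r$, every $A^\rho$-restricted plan with nonnegative gain on $S^j$ has zero gain on $S^j$.
\item The set $T^*$ supports a correlated equilibrium, and every correlated equilibrium supported on $T^*$ is a ranked CPE. The procedure takes at most $m+r+1$ steps. For a normal-form game with integer payoffs, it yields a ranked CPE in polynomial time.
\end{enumerate}
\end{theorem}

The condition for $j=0$ in part (i) is the KHM test. Unlike KHM's search over product sets, the procedure in part (ii) never has to reconsider a deletion.

\section{Examples}\label{sec:examples}

Our constructions select some CPEs. The following examples show what goes wrong if one asks for all of them, for the best one, or for a verdict on a given one.

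\begin{example}[A disconnected set of CPEs]\label{ex:disc}
Return to Figure~\ref{fig:rps}. Player~1 is indifferent among her strategies when the columns have weights $(1,3,2,3)$. Against row weights $(1,1,1)$, the best replies of player~2 are $x_2$, $y_2$ and $z_2$. Against row weights $(5,1,2)$, the column $w_2$ is a best reply. The two corresponding product distributions show that $\rho^\circ$ and the pure Nash equilibrium $(x_1,w_2)$ are both CPEs.

Any CPE close to $\rho^\circ$ uses the six strategies of $\rho^\circ$. It cannot use all seven, so it avoids $w_2$ and equals $\rho^\circ$. Thus $\rho^\circ$ is an isolated point of the set of CPEs, and is not its only point.
\end{example}

KHM ask whether CPE can be understood as perfect equilibrium in an auxiliary zero-sum game like that of \citet{HS1989}. The perfect equilibria of such a game form a connected set, so no representation of this kind captures all CPEs.

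\begin{proposition}\label{prop:zerosum}
The set of CPEs of the game in Figure~\ref{fig:rps} is disconnected. It is not the image, under any continuous map, of the set of perfect equilibria of a finite two-player zero-sum game.
\end{proposition}

\begin{example}[Maximizing welfare]\label{ex:welfare}
An instance of \textsc{Set Splitting} is a finite set $V$ with a nonempty family $\mathcal F$ of nonempty subsets. It asks for a partition $V=V_1\cup V_2$ such that each $C\in\mathcal F$ meets both parts. The problem is NP-complete \citep{GJ1979}.

Give each of two players a safe strategy $x$, strategies $(j,+)$ and $(j,-)$ for $j\in V$, and a \emph{test} $t_C$ for $C\in\mathcal F$. Define base payoffs $v_i$ as follows. At $((j,\eta),(j,\theta))$, the pair $(v_1,v_2)$ is $(1,-2)$ if $\eta=\theta$ and $(-2,1)$ otherwise. Together with $x$, each such \emph{block} is the game of \citet{DM1996} that KHM use to show nonconvexity. A player who uses $t_C$ receives $1-2|V|$ if the opponent plays in $C\times\{+,-\}$, and $1$ otherwise. All other base payoffs are zero. Finally, $u_i=v_i-2$ if the opponent uses a test, and $u_i=v_i$ otherwise.

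This game has a CPE with nonnegative expected total payoff exactly when the instance can be split.
\end{example}

\begin{proposition}\label{prop:welfare}
It is NP-complete to decide whether a two-player game with integer payoffs has a CPE in which the expected payoffs have a nonnegative sum.
\end{proposition}

For correlated equilibria the same question is a linear program \citep{GZ1989}.

\begin{example}[Testing in succinct games]\label{ex:verify}
Take a graph and an integer $k$. Each vertex is a player who chooses one side of a cut, and one more player chooses ``on'' or ``off''. All these players have zero payoffs. A last player chooses $a$ or $b$. If she plays $a$, the state is ``on'', and $c$ edges cross the cut, she receives $2(c-k)+1$. In all other cases she receives zero. These games have polynomial type and the polynomial expectation property.

Any pure profile with $a$ and ``off'' is a Nash equilibrium. Since $2(c-k)+1$ is never zero, a completely mixed distribution can obey $\{a\}$ if and only if some cut has at least $k$ edges. The latter question is \textsc{Max Cut} \citep{GJ1979}. Deciding whether a given pure Nash equilibrium is a CPE is therefore NP-hard in a class of games to which Theorem~\ref{thm:succinct} applies.
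\end{example}

\section{Conclusion}

The dual vectors that test correlated perfection can also produce it. Under the return budget, one optimal dual vector identifies a set of strategies that passes the test and supports an equilibrium. Finding a CPE is thus a polynomial-time problem under the standard assumptions used for correlated equilibrium, although the set of CPEs can be disconnected and is hard to optimize over.

Two questions are left open. Theorem~\ref{thm:ranked} uses the full payoff table, and we do not have a version of it for succinct games. One could also rank mistakes by payoff in place of dominance, requiring $a$ to be infinitely less likely than $b$ whenever the switch from $a$ to $b$ is profitable along the perturbation. We do not know whether this correlated analogue of proper equilibrium can be computed in polynomial time.

\appendix

\section{Omitted Proofs}\label{app:proofs}

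\begin{proof}[Proof of Lemma~\ref{lem:alt}]
In (a), we seek $\nu\in\R^Z_+$ with $\sum_{s\in Z}\nu(s)g_e(s)\le-g_e(w)$ for all $e$ starting in $T$. By Farkas' lemma, there is no solution if and only if some multipliers $\beta_e\ge0$ on these switches satisfy $G_\beta\ge0$ on $Z$ and $-G_\beta(w)<0$.

In (b), Farkas' lemma says that the system $\gamma\ge0$, $G_\gamma\ge1$ on $Y$ has no solution if and only if some nonzero $\rho\in\R^Y_+$ has $g_e(\rho)\le0$ for all $e$. Such a $\rho$ can be normalized.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Every finite Markov chain has a stationary distribution, a fact that itself follows from linear duality \citep{HS1989}. For a product distribution $\sigma$ and a switch $(a,b)$ of player $i$,
\begin{equation}\label{eq:product}
g_{(a,b)}(\sigma)=\sigma(a)\bigl[u_i(b,\sigma_{-i})-u_i(a,\sigma_{-i})\bigr].
\end{equation}
So the coefficient of $u_i(a,\sigma_{-i})$ in $G_\alpha(\sigma)$ is the flow into $a$ minus the flow out of $a$. It vanishes by \eqref{eq:balance}.
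\end{proof}

\subsection*{The Main Theorem}

The next two lemmas correspond to the two jobs of the return budget. Neither assumes that $\alpha$ is a dual vector, which matters for Theorem~\ref{thm:succinct}. Note that $|g_e(s)|\le2U$. For $K\ge1$, put
\[
H_K=2Ud\,|S|\,(2dK)^m.
\]

\begin{lemma}\label{lem:bounded}
Let $K\ge1$, and let $\alpha$ be a plan with $\alpha_e\le B^K_e(\alpha)$ for all $e$. If $h(\alpha)>H_K$, then $G_\alpha(\pi)<0$ for one of the $n$ product distributions $\pi$ in \eqref{eq:pi} below.
\end{lemma}

\begin{proof}
Let $\iota$ be the plan with all rates equal to one, and let $\sigma$ be stationary for $\alpha+\iota$. Fix a player $i$, and list $S_i$ as $a_1,a_2,\dots$ in decreasing order of probability. Let $C=\{a_1,\dots,a_k\}$ with $k<|S_i|$.

The flow out of $C$ is at least $\sigma(a_k)(1+\alpha^+(C))$. Every switch $e$ entering $C$ has $F_e(\alpha)\le\alpha^+(C)$, and hence $\alpha_e+1\le2K(1+\alpha^+(C))$. So the flow into $C$ is at most $2dK\sigma(a_{k+1})(1+\alpha^+(C))$. The two flows are equal, which gives
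\[
\sigma(a_{k+1})\ge\sigma(a_k)/(2dK).
\]

Let $\tau_i$ be uniform on $S_i$, and let $p_i=(2dK)^{-|S_i|}$. Since $\sigma(a_1)\ge1/|S_i|$, we have $\sigma_i\ge p_i\tau_i$. Write $\sigma_i=p_i\tau_i+(1-p_i)\sigma_i'$ with $\sigma_i'\in\Delta S_i$, and define
\begin{equation}\label{eq:pi}
\pi^i=\tau_1\times\dots\times\tau_{i-1}\times\sigma_i'\times\sigma_{i+1}\times\dots\times\sigma_n,\qquad i=1,\dots,n.
\end{equation}
Expanding the factors of $\sigma$ one at a time gives
\[
G_\alpha(\sigma)=(2dK)^{-m}\,\frac{h(\alpha)}{|S|}+\sum_{i=1}^n p_1\cdots p_{i-1}(1-p_i)\,G_\alpha(\pi^i).
\]
By Lemma~\ref{lem:stat}, $G_\alpha(\sigma)=-G_\iota(\sigma)\le2Ud$. If $h(\alpha)>H_K$, the first term on the right exceeds $2Ud$, so some $G_\alpha(\pi^i)$ is negative.
\end{proof}

\begin{lemma}\label{lem:drain}
Let $K\ge\kappa$, let $\alpha$ be any plan, and put $T=T_K(\alpha)$. Let $\gamma\in[0,L]^E$, and let $\sigma$ be stationary for $\alpha+\gamma/L$.
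\begin{enumerate}[label=(\alph*)]
\item Under $\sigma$, the probability $q$ that some player uses a strategy outside $T$ satisfies $q\le md/K<1$.
\item Let $\sigma^T$ be the product distribution obtained by conditioning $\sigma$ on all players using strategies in $T$. If $G_\alpha(\sigma)\ge0$, then $G_\gamma(\sigma^T)<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $a\notin T$, some switch $e=(a,b)$ has $\alpha_e\ge K(1+F_e(\alpha))$. Let $C$ attain the minimum that defines $F_e(\alpha)$. The flow into $C$ is at least $\sigma(a)\alpha_e$, and the flow out of $C$ is at most $\alpha^+(C)+d$. Therefore
\[
\sigma(a)\,K(1+F_e(\alpha))\le F_e(\alpha)+d\le d\,(1+F_e(\alpha)),
\]
and $\sigma(a)\le d/K$. Summing over $a\notin T$ gives $q\le md/K\le1/(8dUL)\le1/8$.

For (b), Lemma~\ref{lem:stat} gives $G_\gamma(\sigma)=-L\,G_\alpha(\sigma)\le0$. Since $|G_\gamma(s)|\le2UdL$ for all $s$,
\[
(1-q)\,G_\gamma(\sigma^T)\le G_\gamma(\sigma)+2UdL\,q\le\tfrac14 .
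\]
Hence $G_\gamma(\sigma^T)\le2/7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\alpha$ be optimal for $P(B)$, let $T$ be its set of slack strategies, and let $\beta$ be a $T$-restricted dual vector. Every $e$ with $\beta_e>0$ has $\alpha_e<B_e(\alpha)$. So for small $t>0$ and all $e$,
\[
\alpha_e+t\beta_e\le B_e(\alpha)\le B_e(\alpha+t\beta).
\]
Thus $\alpha+t\beta$ is feasible, and optimality forces $h(\beta)=0$. By the KHM test, every correlated equilibrium supported on $T$ is a CPE.

Conversely, let $\rho$ be a CPE. Put $B_e=\infty$ if $e$ starts in $A^\rho$, and $B_e=0$ otherwise. The feasible plans are the $A^\rho$-restricted dual vectors. By the KHM test, $\alpha=0$ is optimal, and every strategy in $A^\rho$ is slack there.

(ii) The zero plan is feasible for $P(B^K)$. A dual vector has nonnegative gain under every distribution, so by Lemma~\ref{lem:bounded} the objective is at most $H_K$. A feasible and bounded linear program has an optimal solution.

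Let $\alpha$ be optimal, put $T=T_K(\alpha)$, and let $Y=\prod_i(T\cap S_i)$. Lemma~\ref{lem:drain}(a) with $\gamma=0$ shows that $Y$ is nonempty. Suppose that no correlated equilibrium is concentrated on $Y$. By Lemma~\ref{lem:alt}(b) and the choice of $L$, some $\gamma\in[0,L]^E$ has $G_\gamma\ge1$ on $Y$. Let $\sigma$ be stationary for $\alpha+\gamma/L$. As $\alpha$ is a dual vector, Lemma~\ref{lem:drain}(b) gives $G_\gamma(\sigma^T)<1$. This is impossible, because $\sigma^T$ is concentrated on $Y$. The polytope is therefore nonempty, and its elements are CPEs by part (i).

(iii) By \eqref{eq:L}, $\log\kappa$ is polynomial in $m$ and $\log U$. By the max-flow min-cut theorem, the budget constraint for $e=(a,b)$ holds if and only if some network flow from $b$ to $a$, with capacities $\alpha$, has value at least $\alpha_e/K-1$. With one such network flow for each switch, $P(B^K)$ has $O(d^2)$ variables and $|S|+O(d^2)$ constraints. It can thus be solved in polynomial time. Then $d$ minimum cut computations give $T_K(\alpha)$, and one more linear program gives a correlated equilibrium supported on it.
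\end{proof}

\subsection*{Succinct Games}

Throughout this part, the assumptions of Theorem~\ref{thm:succinct} hold and $L$ is given by \eqref{eq:L}. By \eqref{eq:product}, gains under a rational product distribution can be computed in polynomial time. Taking the uniform distribution gives the integer coefficients $g_e(\one)$ of $h$. Stationary distributions can be found by linear programming.

We also use the \emph{rounding} of \citet{JLB2015}. Given a rational plan $\gamma$ and a rational product distribution $\pi$, one can find in polynomial time a profile $s$ in the support of $\pi$ with $G_\gamma(s)\le G_\gamma(\pi)$. Indeed, $G_\gamma(\pi)$ is linear in each factor of $\pi$, so the factors can be replaced one at a time by pure strategies from their supports without increasing it.

The ellipsoid method enters in the following form.

\begin{lemma}\label{lem:ellipsoid}
Suppose that a procedure, given a rational point of $\R^d$, either \emph{stops} the computation or returns a linear inequality of encoding length at most $\varphi$ that the point violates. There is an algorithm that either makes the procedure stop or collects from it inequalities with no common solution. Apart from the work of the procedure, it runs in time polynomial in $d$ and $\varphi$.
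\end{lemma}

\begin{proof}
By \citet[Theorem~6.4.1]{GLS1988}, there is a deterministic algorithm with the following property. Given a separation oracle for a polyhedron in $\R^d$ defined by inequalities of encoding length at most $\varphi$, it finds a point of the polyhedron or declares it empty, in oracle time polynomial in $d$ and $\varphi$.

Run it up to its time bound with the procedure as oracle. If it outputs a point, submit that point to the procedure too. If a returned inequality has no solution by itself, we are done at once. Otherwise, suppose that the procedure never stops, and let $Q$ be defined by all the returned inequalities. Every answer was a valid separation answer for $Q$, so the algorithm ended with a correct conclusion about $Q$. A point that it output would violate the last inequality. Hence $Q$ is empty.
\end{proof}

\begin{lemma}\label{lem:sub}
Given a rational plan $\alpha$, one can find in polynomial time either a profile $s$ with $G_\alpha(s)<0$, or a rational correlated equilibrium that is supported on $T=T_\kappa(\alpha)$ and uses at most $d+1$ profiles.
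\end{lemma}

\begin{proof}
Compute $T$ by minimum cuts. Apply Lemma~\ref{lem:ellipsoid} to the following procedure on inputs $\gamma$. If $\gamma\notin[0,L]^E$, return a violated bound. Otherwise compute a stationary $\sigma$ for $\alpha+\gamma/L$. If $G_\alpha(\sigma)<0$, round $\sigma$ to a profile $s$ with $G_\alpha(s)<0$ and stop. If not, Lemma~\ref{lem:drain} gives $G_\gamma(\sigma^T)<1$. Round $\sigma^T$ to a profile $s$ with $G_\gamma(s)<1$, record $s$, and return the inequality $G_\gamma(s)\ge1$.

Suppose that the procedure never stops, and let $Y$ be the set of recorded profiles. It has polynomial size and uses only strategies in $T$. No $\gamma\in[0,L]^E$ has $G_\gamma\ge1$ on $Y$. So $Y$ is nonempty and, by the choice of $L$, no plan at all has this property. By Lemma~\ref{lem:alt}(b), some correlated equilibrium is concentrated on $Y$. The linear system describing these equilibria has $d+1$ constraints besides nonnegativity. A vertex of it therefore uses at most $d+1$ profiles, and can be found in polynomial time.
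\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:succinct}]
Put
\[
K=(1+2L)\kappa,\qquad H=H_K,\qquad J=\lceil\log_2H\rceil.
\]
The number $J$ is polynomial in $m$ and $\log U$. For $x\ge0$, define
\[
\psi(x)=\min\Bigl\{J+1,\ \min_{j=0,\dots,J-1}\bigl(j+2^{-j}x\bigr)\Bigr\}.
\]
This nondecreasing function interpolates linearly between $\psi(0)=0$ and the values $\psi(2^j)=j+1$ for $j=0,\dots,J$. In particular,
\begin{equation}\label{eq:double}
\psi(2x)=\psi(x)+1\qquad\text{for }1\le x\le2^{J-1}.
\end{equation}
Define
\[
\Psi(\alpha)=\sum_{e\in E}\psi(\alpha_e)+\min\{h(\alpha)/H,\,2\},
\]
which is at most $\bar v=d(J+1)+2$. For an integer $v$ and a set $Z\subseteq S$, let
\[
Q_v(Z)=\bigl\{\alpha\ge0:\ \alpha_e\le B_e^K(\alpha)\text{ for all }e,\ \ \Psi(\alpha)\ge v,\ \ G_\alpha\ge0\text{ on }Z\bigr\}.
\]

This is a polyhedron whose defining inequalities have polynomially bounded encoding length. If $Z$ has polynomial size and $\alpha\notin Q_v(Z)$, a violated inequality can be found in polynomial time. For a budget constraint, use a minimum cut. For the constraint on $\Psi$, replace each minimum by an affine piece that attains it at $\alpha$.

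\emph{The algorithm.} Start with $Z=\emptyset$; profiles are never removed from $Z$. For $v=\bar v,\bar v-1,\dots,0$ in turn, apply Lemma~\ref{lem:ellipsoid} to the following procedure on inputs $\alpha$.
\begin{enumerate}[label=(\arabic*)]
\item If $\alpha\notin Q_v(Z)$, return a violated inequality.
\item Otherwise, if $h(\alpha)>H$, use Lemma~\ref{lem:bounded} and rounding to find $s$ with $G_\alpha(s)<0$. Add $s$ to $Z$ and return the inequality $G_\alpha(s)\ge0$.
\item Otherwise, apply Lemma~\ref{lem:sub}. If it gives a profile $s$, add $s$ to $Z$ and return the inequality $G_\alpha(s)\ge0$. If it gives a correlated equilibrium $\rho$, stop the whole algorithm.
\end{enumerate}
There are polynomially many rounds, each with polynomially many queries of polynomial encoding length. So $Z$ has polynomial size, and the total time is polynomial.

If round $v$ ends without a stop, then $Q_v(Z)$ is empty, and it stays empty as $Z$ grows. Since $0\in Q_0(Z)$ for every $Z$, the algorithm stops in some round $v$. Also, $Q_{\bar v+1}(Z)$ is always empty. At the moment of stopping we therefore have
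\begin{equation}\label{eq:stop}
\alpha\in Q_v(Z),\qquad h(\alpha)\le H,\qquad Q_{v+1}(Z)=\emptyset,
\end{equation}
and $\rho$ is a correlated equilibrium supported on $T=T_\kappa(\alpha)$.

\emph{The perturbation.} We claim that no $T$-restricted plan $\beta$ has $G_\beta\ge0$ on $Z$ and $h(\beta)>0$. Suppose one does. Then the polyhedron of $T$-restricted plans with $G_\beta\ge0$ on $Z$ and $h(\beta)\ge1$ has a vertex. Its coefficients are integers of absolute value at most $2U|S|$. Apply Cramer's rule and multiply the vertex by the absolute value of the determinant. This gives a point $\beta$ of the polyhedron whose rates are integers in $[0,L]$. Put
\[
t=2\min_{e:\,\beta_e>0}\max\{1,\alpha_e\},\qquad \alpha'=\alpha+t\beta.
\]

Clearly $G_{\alpha'}\ge0$ on $Z$. If $\beta_e>0$, then $e$ starts in $T_\kappa(\alpha)$, so $\max\{1,\alpha_e\}\le\kappa(1+F_e(\alpha))$. Hence
\[
\alpha'_e\le(1+2L)\max\{1,\alpha_e\}\le K(1+F_e(\alpha))\le B^K_e(\alpha').
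\]
If $\beta_e=0$, then $\alpha'_e=\alpha_e\le B^K_e(\alpha')$ by monotonicity. So $\alpha'$ is within budget.

No term of $\Psi$ decreases from $\alpha$ to $\alpha'$, and we show that one term increases by at least one. If $t\le2^J$, let $e$ attain the minimum that defines $t$. Since $\beta_e\ge1$, we have $\alpha'_e\ge t=2\max\{1,\alpha_e\}$, and \eqref{eq:double} gives $\psi(\alpha'_e)\ge\psi(\alpha_e)+1$. If $t>2^J$, then $h(\alpha')\ge h(\alpha)+H$. Since $h(\alpha)\le H$, the last term of $\Psi$ increases by at least one. In both cases $\alpha'\in Q_{v+1}(Z)$, contrary to \eqref{eq:stop}. This proves the claim.

By Lemma~\ref{lem:alt}(a), some $\nu\ge0$ vanishing outside $Z$ makes $\one+\nu$ obey $T$. These conditions form a linear system of polynomial size, with at most $d$ constraints besides nonnegativity. A vertex has at most $d$ nonzero entries and can be found in polynomial time. Since $A^\rho\subseteq T$ and $\one+\nu$ is strictly positive, $\rho$ is a CPE.
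\end{proof}

\subsection*{Ranked Perturbations}

We use a standard fact. Each $c\in S_i^l\setminus S_i^{l+1}$ is weakly dominated against $S^l_{-i}$ by a mixture $\lambda_c$ of strategies in $S_i^{l+1}$. To see this, consider the mixtures on $S_i^l$ that do at least as well as $c$ against every profile in $S^l_{-i}$, and choose one that maximizes the sum of the payoffs against these profiles. It dominates $c$, and by maximality it gives no weight to a dominated strategy.

To \emph{redirect} a switch $(a,c)$ in a plan is to spread its rate over the pairs $(a,b)$ in the proportions $\lambda_c(b)$, discarding the pair $(a,a)$. If the rate was positive, this weakly raises the gain everywhere on $S^l$. If moreover $a\in A^l$, it raises the gain strictly somewhere on $S^l$.

\begin{proof}[Proof of Theorem~\ref{thm:ranked}]
(i) Let $(\rho^k)$ be a supporting sequence showing that $\rho$ is ranked. For $s\notin S^r$, the ratio condition gives $\rho^k(s)\to0$, so $A^\rho\subseteq A^r$. Suppose that an $A^\rho$-restricted plan $\beta$ has $G_\beta\ge0$ on $S^j$ and $G_\beta(s')>0$ for some $s'\in S^j$. Then
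\[
\liminf_{k\to\infty}\ G_\beta(\rho^k)/\rho^k(s')\ \ge\ G_\beta(s')>0.
\]
But $G_\beta(\rho^k)\le0$, because $\rho^k$ obeys $A^\rho$. This is a contradiction.

Conversely, assume the stated conditions. Apply Lemma~\ref{lem:alt}(a) with $Z=S^j$ and with $w$ the indicator of $S^j$. It gives a vector $\mu^j\ge0$ that has support exactly $S^j$ and obeys $A^\rho$. Let $\rho^k$ be the normalization of
\[
\rho+\sum_{j=0}^r k^{-(r+1-j)}\mu^j.
\]
This is a supporting sequence. A profile in $S^j$ has probability at least a constant times $k^{-(r+1-j)}$, while a profile outside $S^j$ has probability $O(k^{-(r+2-j)})$. So $\rho$ is ranked.

(ii) Each step deletes a strategy or decreases $j$, which gives the bound on the number of steps. A full plan is found by one linear program, which maximizes $\sum_e\min\{\alpha_e,1\}$ over the cone. The sets $S^j$ are also found by linear programming, and $r\le m$. With integer payoffs the running time is therefore polynomial.

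Call a set of strategies \emph{closed} under a plan if no switch with a positive rate leads out of it. The cones shrink during the procedure, so the supports of the chosen plans shrink too. It follows by induction that the current $T$ is closed under the current plan and all later ones. Indeed, this is true of $A^r$, and the nontransient strategies in a closed set again form a closed set.

\emph{Step 1: every plan in $\mathcal D(T^*,j)$ has zero gain on $S^j$.} Consider the step at which $j$ is decreased, with current set $T\supseteq T^*$ and full plan $\alpha$. Let $\beta\in\mathcal D(T^*,j)\subseteq\mathcal D(T,j)$. The plan $\alpha+\beta$ has the same support as $\alpha$. It thus has no transient strategies, and its switches lie within $A^r\subseteq A^j$. Hence it has a stationary product distribution with support exactly $S^j$. By Lemma~\ref{lem:stat}, the nonnegative functions $G_\alpha$ and $G_\beta$ vanish on $S^j$.

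\emph{Step 2: every $T^*$-restricted plan with nonnegative gain on $S^j$ has zero gain on $S^j$.} Suppose not, and take a counterexample $\beta$ with $j$ as large as possible. For $l=0,\dots,\min\{j,r-1\}$ in turn, redirect all switches that end in $A^l\setminus A^{l+1}$. Since $S^j\subseteq S^l$, the result is still a counterexample for $j$. We may thus assume that all switches of $\beta$ with positive rates end in $A^{\min\{j+1,r\}}$.

Suppose one of them ends in $A^l\setminus A^{l+1}$ with $j<l<r$. We have $G_\beta\ge0$ on $S^l\subseteq S^j$, and $T^*\subseteq A^l$. Redirecting this switch would then give a counterexample for $l$, contrary to the choice of $j$. Hence $\beta\in\mathcal D(T^*,j)$, which contradicts Step~1.

By Step~2 and part (i), every correlated equilibrium supported on $T^*$ is a ranked CPE.

\emph{Step 3: $T^*$ supports a correlated equilibrium.} Let $\alpha^1,\dots,\alpha^p$ be the plans chosen at the deletion steps, in order, and let $R_1,\dots,R_p$ be the deleted sets. Let $\gamma$ be any plan whose switches lie within $A^r$. For $M\in\mathbb N$, let $\sigma^M$ be a stationary product distribution on $S^r$ for
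\[
\gamma+\sum_{l=1}^pM^l\alpha^l.
\]
Each $\alpha^l$ has nonnegative gain on $S^r$, so $G_\gamma(\sigma^M)\le0$ by Lemma~\ref{lem:stat}. Let $\sigma$ be a limit point as $M\to\infty$. Then $G_\gamma(\sigma)\le0$.

Fix $l$. The plans $\alpha^{l'}$ with $l'>l$ have no positive rate that starts or ends in $R_l$. Every positive rate of $\alpha^l$ that ends in $R_l$ also starts in $R_l$. Divide the balance equation \eqref{eq:balance} at $a\in R_l$ by $M^l$ and pass to the limit, to get
\begin{equation}\label{eq:limit}
\sigma(a)\sum_b\alpha^l_{ab}=\sum_{b\in R_l}\sigma(b)\alpha^l_{ba}\qquad\text{for all }a\in R_l.
\end{equation}
Summing over $a\in R_l$ shows that $\sigma(a)\alpha^l_{ab}=0$ whenever $a\in R_l$ and $b\notin R_l$. Together with \eqref{eq:limit}, this shows that $\{a\in R_l:\sigma(a)>0\}$ is closed under $\alpha^l$. A nonempty closed set contains a nontransient strategy, while every strategy in $R_l$ is transient. So this set is empty.

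Thus $\sigma$ is supported on $T^*$, and some profile of strategies in $T^*$ has $G_\gamma\le0$. As $\gamma$ was arbitrary, Lemma~\ref{lem:alt}(b) shows that $T^*$ supports a correlated equilibrium of the game restricted to $S^r$. Against $S^r_{-i}$, every strategy outside $S_i^r$ does no better than some mixture on $S_i^r$, by repeated use of the mixtures $\lambda_c$. So this distribution is a correlated equilibrium of the whole game.
\end{proof}

\section{Omitted Details in the Examples}\label{app:examples}

\subsection*{The Game in Figure~\ref{fig:rps}}

Under $\rho^\circ$, each switch into $w_2$ has negative gain, and every other switch has zero gain. So $\rho^\circ$ is a correlated equilibrium.

Consider any correlated equilibrium that avoids $w_2$. In Rock--Paper--Scissors, a best reply to any belief earns at least zero, with equality only for the uniform belief. The expected payoffs sum to zero, so each player's belief is uniform after every recommendation that she receives. The equilibrium is therefore $\rho^\circ$.

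Now let $\alpha$ be a dual vector. From $G_\alpha(\rho^\circ)\ge0$, we see that $\alpha$ has no positive rate into $w_2$ and that $G_\alpha=0$ on the first three columns. For $a\in S_1$, let $f(a)$ be the total rate into $a$ minus the total rate out of $a$. Sum $G_\alpha(a,s_2)$ over the rows $a$, for a fixed $s_2\ne w_2$. The terms of player~2 cancel, because her payoffs in each of the first three columns sum to zero. This leaves $\sum_af(a)u_1(a,s_2)=0$. These three equations make $f$ constant, and $\sum_af(a)=0$, so $f=0$. The same argument applies to the rates of player~2 within $\{x_2,y_2,z_2\}$. Hence both are circulations.

Next,
\[
G_\alpha(x_1,w_2)=-\alpha_{x_1z_1}-\alpha_{w_2x_2}-2\alpha_{w_2z_2}\ge0,
\]
so these three rates vanish. Using $f(z_1)=0$, we then get
\[
0\le G_\alpha(z_1,w_2)=\alpha_{z_1x_1}+\alpha_{z_1y_1}-\alpha_{w_2y_2}=\alpha_{y_1z_1}-\alpha_{w_2y_2}.
\]
In the sum of $G_\alpha$ over the last column, the terms of player~1 cancel because $f=0$, and those of player~2 add up to $\alpha_{w_2y_2}$. This proves \eqref{eq:rps}.

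\begin{proof}[Proof of Proposition~\ref{prop:zerosum}]
Example~\ref{ex:disc} shows that the set of CPEs is disconnected. It remains to recall why the perfect equilibria of a finite two-player zero-sum game form a connected set.

With two players, an equilibrium is perfect if and only if neither mixed strategy is weakly dominated \citep[Theorem~3.2.2]{vD1991}. The perfect equilibria thus form the product of the two sets of undominated optimal strategies. Let $X$ be one player's polytope of optimal strategies. For a completely mixed strategy $y$ of the opponent, let $\Phi(y)$ be the set of elements of $X$ that do best against $y$.

An undominated mixed strategy is a best reply to some completely mixed $y$ \citep[Lemma~4]{Pearce1984}, so each undominated element of $X$ lies in some $\Phi(y)$. Conversely, a strategy dominating an element of $\Phi(y)$ would lie in $X$ and do strictly better against $y$, which is impossible. So the undominated optimal strategies form the set $\bigcup_y\Phi(y)$. The correspondence $\Phi$ is upper hemicontinuous, has nonempty convex values, and has a connected domain. Its image is therefore connected.
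\end{proof}

\subsection*{Details in Example~\ref{ex:welfare}}

\begin{proof}[Proof of Proposition~\ref{prop:welfare}]
For membership in NP, guess $T\subseteq A$. Then check by linear programming that $T$ supports a correlated equilibrium with nonnegative total payoff, and that $\one+\nu$ obeys $T$ for some $\nu\ge0$.

For hardness, consider the game of Example~\ref{ex:welfare}. The difference $u_i-v_i$ depends only on the opponent's strategy, so gains may be computed from $v_i$. The total payoff $u_1+u_2$ is at most $-1$ at a profile that involves a test or lies in a block. At every other profile, $u_i=v_i=0$ for both players.

Suppose that $\rho$ is a CPE with nonnegative total payoff. It is then concentrated on profiles of the last kind. Let $\rho_i$ be player $i$'s marginal, and let $W_i$ be the set of $j$ for which $i$ uses $(j,+)$ or $(j,-)$. The opponent does not gain by always playing $t_C$, so $W_i$ meets every $C\in\mathcal F$. Nor does the opponent gain by always playing $(j,+)$, or by always playing $(j,-)$. Hence
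\[
\rho_i(j,+)\le2\rho_i(j,-)\qquad\text{and}\qquad\rho_i(j,-)\le2\rho_i(j,+).
\]
So player $i$ uses both strategies for each $j\in W_i$.

If $j\in W_1\cap W_2$, let $\beta$ put rate one on the four switches from $(j,\pm)$ to $x$. This plan is $A^\rho$-restricted. Its gain is $1$ on block $j$ and $0$ elsewhere, contrary to the KHM test. Thus $W_1$ and $W_2$ are disjoint, and $(W_1,V\setminus W_1)$ splits $\mathcal F$.

Conversely, let $(V_1,V_2)$ split $\mathcal F$. Let $\rho$ be the product of the uniform distributions on $V_1\times\{+,-\}$ and $V_2\times\{+,-\}$. Both players earn zero. A test earns at most $-1$, and any other strategy earns at most zero. So $\rho$ is a Nash equilibrium.

Let $\nu$ put weight one on $((j,\eta),(j,\eta))$ for $j\in V_1$, and on $((j,-\eta),(j,\eta))$ for $j\in V_2$, where $\eta$ ranges over both signs. Each strategy in $A^\rho$ occurs in exactly one of these profiles. It earns $1$ there, while every alternative other than a test earns at most zero. Let $e$ be a switch that starts in $A^\rho$. If $e$ ends at a test, then $g_e(\rho)<0$. Otherwise, $g_e(\rho)\le0$ and $g_e(\nu)\le-1$. For small $\eps>0$, the strictly positive vector $\rho+\eps\nu+\eps^2\one$ therefore obeys $A^\rho$. Hence $\rho$ is a CPE with total payoff zero.
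\end{proof}

\end{document}
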